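# Neon2 Revisited: Negative-Curvature Search via One Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Allen-Zhu and Li's Neon2 paper: negative-curvature search can be solved with probability $1-p$ using $O(L^2\delta^{-2}\log^2(d/p))$ stochastic gradients and no Hessian-vector products.

The original proof compares the Neon2 iterates with those of Oja's algorithm and imports a convergence theorem for the latter. We analyze the iterates directly, using two scalar supermartingales and Hoeffding's lemma. A single trajectory suffices, and only the average function needs a Lipschitz Hessian.

## 1 Introduction

Many learning tasks ask to minimize a nonconvex average

$$f(x)=\frac1n\sum_{i=1}^n f_i(x)$$

over $x\in\mathbb R^d$, given the gradients of randomly sampled components $f_i$. A point with a small gradient may be a saddle. To reach an approximate local minimum, one can test such a point with the following subroutine and move along the direction it returns.

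> **negative-curvature search (NC-search)**
>
> On input $x_0$ and $\delta$, either return a unit vector $v$ with $v^\top\nabla^2f(x_0)v\le-\delta/2$, or report correctly that $\nabla^2f(x_0)\succeq-\delta\mathbf I$.

We study the *online* setting, where the cost may not depend on $n$. Earlier methods use one of two oracles.

**Hessian-vector methods.** Oja's algorithm [10] solves NC-search with $\widetilde O(1/\delta^2)$ stochastic Hessian-vector products, by a regret bound of Allen-Zhu and Li [2]. Gu, Kumar, Tian and Yang [4] recently gave a simple gap-free analysis of Oja's algorithm, which they boost to high confidence with a block method. Both analyses concern exact products of random matrices.

**First-order methods.** Neon, by Xu, Jin and Yang [11], and Neon2, by Allen-Zhu and Li [3], replace Hessian-vector products with differences of gradients. Neon2 keeps the $\widetilde O(1/\delta^2)$ rate. Its proof extracts norm-growth and last-iterate estimates from [2], bounds the stopping time from both sides, and controls the accumulated distance between the true iterates and a linearized copy. The zeroth-order method of Zhang, Xiong and Gu [12] is also analyzed by comparison with Oja's algorithm. This leads us to ask,

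> *can the first-order iteration be analyzed directly, without any theorem about Oja's algorithm?*

### 1.1 From Oja's Algorithm to a Potential Function

It can. We reprove [3, Theorem 1] with the same guarantee, confidence and gradient bound.

**Theorem 1** (informal). *One run of the Neon2 iteration, followed by a test of a few of its iterates, solves NC-search with probability $1-p$ using $O(\log^2(d/p)/\delta^2)$ stochastic gradients.*

| method | oracle calls | Hessian-vector products | basis of the proof |
|---|---|---|---|
| Oja [2] | $\widetilde O(1/\delta^2)$ | needed | random matrix products |
| Neon [11] | $\widetilde O(1/\delta^3)$ | no | power method on a subsample |
| Neon2 [3] | $\widetilde O(1/\delta^2)$ | no | [2], a last-iterate bound, error propagation |
| this paper | $O(\log^2(d/p)/\delta^2)$ | no | two scalar supermartingales |

Table 1: Online NC-search, with smoothness parameters treated as constants.

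We keep the update rule, stopping rule and step-size formula of [3], with $100d$ replaced by $100d/p$. All length scales remain inverse polynomial. Our procedure differs from the one printed in arXiv version 3 of [3] in three respects.

(a) **One trajectory.** The printed procedure restarts $\Theta(\log\frac1p)$ times. On $f_i\equiv0$ it therefore uses $\Theta(\log\frac1p\cdot\log^2(100d)\,L^2/\delta^2)$ gradients, which exceeds the stated bound when $p=1/d$. Some change is thus needed to obtain that bound, and we obtain it by removing the restarts.

(b) **Random iterates.** We test uniformly random iterates instead of the last one. This rule appears in [2, Section 1.3], in [12, Algorithm 1], and, to our recollection, in the proceedings version of [3]. The last-iterate argument in version 3 uses a lemma that is false as stated (Remark A.3).

(c) **Normalization.** We do not rescale the initial Gaussian vector to an exact norm, and we choose different parameters for the final test.

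### 1.2 From Earlier Ideas to Our Proof

Coupling two trajectories that differ along the minimum eigenvector is due to Jin et al. [6], and is used with stochastic gradients in [7]. Reading Rayleigh quotients from the growth of the norm is the idea behind the regret bound in [2]. The final test comes from [3].

Our contribution is Lemma A.2, a one-step inequality that makes coupled trajectories separate at almost the full rate with high probability. Its potential combines two classical devices. One is a Lyapunov function that blows up at the origin, as in stochastic instability theory [8]. The other is a monotone quotient of quadratic forms, as in the log-convexity method [1].

**Limitation.** We make no claim about the last iterate, and we do not revisit the offline variants of Neon2. The online applications in [3] (SGD, SCSG and Natasha2) use only the guarantee of Theorem 1, so they can call our procedure unchanged.

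### 1.3 Roadmap

Section 2 fixes notation. Section 3 gives the algorithm and deduces Theorem 1 from two lemmas. Appendix A proves both lemmas in full.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $i\in_R[n]$ for a uniform sample from $\{1,\dots,n\}$, and $s\wedge t$ for $\min\{s,t\}$. Logarithms are natural, and inside $O(\cdot)$ they are read as being at least $1$.

**Definition 2.1** (see [9]). *A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $L_2$-second-order smooth if its Hessian is $L_2$-Lipschitz in the spectral norm.*

We use two textbook facts. The second is optional stopping combined with Markov's inequality.

**Fact 2.2** (Hoeffding [5]). *If $|X|\le c$, then $\log\mathbb E[e^X]\le\mathbb E[X]+c^2/2$. Consequently, the average of $m$ independent copies of $X$ differs from $\mathbb E[X]$ by more than $s$ with probability at most $2e^{-ms^2/(2c^2)}$.*

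**Fact 2.3.** *If $\nu$ is a bounded stopping time and $X_{t\wedge\nu}$ is a nonnegative supermartingale, then $\Pr[X_\nu\ge s]\le\mathbb E[X_0]/s$ for all $s>0$.*

### 2.1 Problem and Assumptions

We assume that

- every $f_i$ is $L$-smooth, and
- the average $f$ is $L_2$-second-order smooth.

The second condition is weaker than its counterpart in [3], which concerns every $f_i$. Given the input point $x_0$, put

$$\mathbf H=\nabla^2f(x_0),\qquad\lambda=-\lambda_{\min}(\mathbf H)\le L,\qquad g_i(z)=\nabla f_i(x_0+z)-\nabla f_i(x_0).$$

Evaluating $g_i$ costs two stochastic gradients, and $g_i(0)=0$.

## 3 Neon2 with a Single Trajectory

Fix any constant $C_0\ge4000$ and set

$$\ell=\log\frac{100d}p,\qquad\eta=\frac{\delta}{C_0^2L^2\ell},\qquad T=\Big\lceil\frac{C_0^2\ell}{\eta\delta}\Big\rceil,\qquad m=\Big\lceil\frac{1024\,\ell L^2}{\delta^2}\Big\rceil.$$

Let $r>0$ be any radius with $L_2r\le\eta L^2$, and let $\sigma=e^{-C_0\ell}r$. In Algorithm 1, $z_t$ is the displacement of the current point from $x_0$.

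---

**Algorithm 1** $\texttt{Neon2}^{\textsf{single}}(f,x_0,\delta,p)$

1. Draw $z_0\sim\mathcal N(0,\frac{\sigma^2}d\mathbf I)$. $\quad\diamond$ *so $\mathbb E\|z_0\|^2=\sigma^2$*
2. Iterate $z_{t+1}\leftarrow z_t-\eta\,g_{i_t}(z_t)$ with $i_t\in_R[n]$, until the first time $\tau$ at which $\|z_\tau\|\ge r$. If $\tau=0$, or if $T$ steps pass without this happening, **return** $\bot$.
3. **Repeat** $\lceil\ell\rceil$ times:
   - Draw $s$ uniformly from $\{0,\dots,\tau-1\}$ and set $v\leftarrow z_s/\|z_s\|$.
   - Let $\widehat\rho(v)$ be the average of $v^\top g_i(rv)/r$ over $m$ fresh indices $i\in_R[n]$.
   - If $\widehat\rho(v)\le-5\delta/8$, **return** $v$.
4. **Return** $\bot$.

---

> **Theorem 1.** *Under the assumptions of Section 2.1, let $x_0\in\mathbb R^d$, $\delta\in(0,L]$ and $p\in(0,1)$. Algorithm 1 evaluates $O\big(\frac{L^2\log^2(d/p)}{\delta^2}\big)$ stochastic gradients. With probability at least $1-p$, both of the following hold:*
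>
> 1. *It returns $\bot$ only if $\nabla^2f(x_0)\succeq-\delta\mathbf I$.*
> 2. *Any vector $v$ that it returns has $\|v\|=1$ and $v^\top\nabla^2f(x_0)v\le-\delta/2$.*

The theorem rests on two lemmas. Write $\rho_t=z_t^\top\mathbf Hz_t/\|z_t\|^2$.

**Lemma 3.1** (trajectory). *Suppose $\lambda\ge\delta$. With probability at least $1-3e^{-\ell}$, we have $1\le\tau\le T$, and $\rho_t\le-3\delta/4$ for at least three quarters of the times $t<\tau$.*

*Proof sketch of Lemma 3.1.* At step $t$, the quantity $\log\|z_t\|$ grows by about $-\eta\rho_t$, which is at most $\eta\lambda$. So if the trajectory reaches radius $r$ in about $\frac{\log(r/\sigma)}{\eta\lambda}$ steps, most $\rho_t$ must be close to $-\lambda$.

To prove that it escapes this quickly, we run two trajectories whose difference $y_t$ starts along the minimum eigenvector. Noise can turn $y_t$ away from that direction, so we track $1/\|y_t\|$ multiplied by a penalty for turning. In expectation, this potential shrinks by a factor of almost $e^{-\eta\lambda}$ per step. Hence the two trajectories are unlikely both to remain in the ball. The complete proof is in Appendices A.1 and A.2. □

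**Lemma 3.2** (verification). *For each unit vector $v$, we have $|\widehat\rho(v)-v^\top\mathbf Hv|\le\delta/8$ with probability at least $1-2e^{-2\ell}$.*

Lemma 3.2 is proved in Appendix A.3.

*Proof of Theorem 1.* The algorithm evaluates at most $2T+2\lceil\ell\rceil m=O(\ell^2L^2/\delta^2)$ gradients.

By Lemma 3.2, all tests are accurate to within $\delta/8$, except with probability $2\lceil\ell\rceil e^{-2\ell}\le2e^{-\ell}$. An accurate test accepts only if $v^\top\mathbf Hv\le-\delta/2$, which gives item 2. It also accepts whenever $v^\top\mathbf Hv\le-3\delta/4$. If $\lambda\ge\delta$, then by Lemma 3.1 the $\lceil\ell\rceil$ draws include such a vector, except with probability $3e^{-\ell}+4^{-\ell}$. This gives item 1. The total failure probability is at most $6e^{-\ell}\le p$. □

# APPENDIX

## A Proofs for Section 3: Neon2 with a Single Trajectory

For the analysis, continue the iteration forever and let $\tau=\inf\{t\ge0:\|z_t\|\ge r\}$. Since $\eta L\le1/10$, each map $z\mapsto z-\eta g_i(z)$ is injective, and it fixes $0$. Thus the iterates and differences that we normalize below are almost surely nonzero.

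### A.1 Auxiliary Lemmas

The first lemma is all that we need to know about the functions $f_i$.

**Lemma A.1.** *Let $z\ne z'$ have norm at most $r$, and put $y=z-z'$ and $w=y/\|y\|$. For $i\in_R[n]$, the vector $G=(g_i(z)-g_i(z'))/\|y\|$ satisfies*

$$\|G\|\le L\qquad\text{and}\qquad\|\mathbb E[G]-\mathbf Hw\|\le\eta L^2.$$

*Proof.* The first bound is the smoothness of $f_i$. For the second, $\mathbb E[G]=\int_0^1\nabla^2f(x_0+z'+sy)\,w\,ds$, and each Hessian in this integral is within $L_2r\le\eta L^2$ of $\mathbf H$. □

Now assume $\lambda\ge\delta$, and set

$$\theta=4C_0\ell,\qquad\gamma=10\theta\eta L^2=\frac{40\delta}{C_0}\le0.01\lambda,\qquad\alpha=\lambda-2\gamma\ge0.98\lambda.$$

Let $\mathbf K=\mathbf H+(\lambda+\gamma)\mathbf I\succeq\gamma\mathbf I$ and $\mathbf P=\gamma\mathbf K^{-1}$. For $y\ne0$, define

$$\phi(y)=\frac{y^\top\mathbf Py}{\|y\|^2}\qquad\text{and}\qquad V(y)=\frac{e^{\theta(1-\phi(y))}}{\|y\|}.$$

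Since $0\prec\mathbf P\preceq\mathbf I$, we have $0<\phi\le1$. Also, $\phi=1$ on the minimum eigenvectors of $\mathbf H$.

**Lemma A.2** (potential). *In the setting of Lemma A.1, let $y^+=\|y\|(w-\eta G)$ be the difference of the two points after both are updated with index $i$. If $\phi(y)\ge1/2$, then*

$$\mathbb E[V(y^+)]\le e^{-\eta\alpha}V(y).$$

*Proof.* Write $\phi=\phi(w)$, $b=\mathbf Pw-\phi w$ and $D=-b^\top\mathbf Hw$. The vector $b$ is the component of $\mathbf Pw$ orthogonal to $w$, so $\|b\|\le1$ and $D=-b^\top\mathbf Kw$. Multiplying the identity $\mathbf Kb=\gamma w-\phi\mathbf Kw$ by $b^\top$ and by $w^\top$ gives

$$b^\top\mathbf Kb=\phi D\qquad\text{and}\qquad\phi\,w^\top\mathbf Kw=\gamma+D.$$

As $\mathbf K\succeq\gamma\mathbf I$ and $\frac12\le\phi\le1$, it follows that

$$\gamma\|b\|^2\le D\qquad\text{and}\qquad w^\top\mathbf Hw\le-\lambda+\gamma+2D.\tag{A.1}$$

Next we expand $\log V$. For $\|h\|\le1/10$,

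$$\log\|w+h\|\ge\log(1+w^\top h)\ge w^\top h-\|h\|^2,$$

$$\phi(w+h)-\phi=\frac{2b^\top h+h^\top(\mathbf P-\phi\mathbf I)h}{\|w+h\|^2}\ge2b^\top h-8\|h\|^2.$$

The last inequality uses $\|\mathbf P-\phi\mathbf I\|\le1$ and $\big|\|w+h\|^{-2}-1\big|\le3\|h\|$. Taking $h=-\eta G$ and $a=w+2\theta b$, we get

$$\log\frac{V(y^+)}{V(y)}\le\eta\,a^\top G+(8\theta+1)\eta^2L^2.$$

Therefore

$$\begin{aligned}
\frac1\eta\log\frac{\mathbb E[V(y^+)]}{V(y)}
&\overset{①}{\le}a^\top\mathbf Hw+\eta L^2\Big(\|a\|+\tfrac12\|a\|^2+8\theta+1\Big)\\
&\overset{②}{\le}w^\top\mathbf Hw-2\theta D+\gamma\big(\theta\|b\|^2+1\big)\\
&\overset{③}{\le}-\lambda+2\gamma-(\theta-2)D\ \le\ -\alpha.
\end{aligned}$$

Step ① applies Fact 2.2 to $\eta a^\top G$, whose size and mean are bounded by Lemma A.1. In step ②, we have $\|a\|\le\|a\|^2=1+4\theta^2\|b\|^2$, so the bracket is at most $10\theta(\theta\|b\|^2+1)$. Step ③ is (A.1), which also gives $D\ge0$. □

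### A.2 Proof of Lemma 3.1

Let $N=\lceil(C_0+5)\ell/(\eta\alpha)\rceil$. Then $\eta\alpha N\le(C_0+6)\ell$, and hence $N\le T$.

**The trajectory escapes by time $N$.** Let $u$ be a unit minimum eigenvector of $\mathbf H$. Form $z_0'$ by independently resampling the $u$-coordinate of $z_0$. Run the iteration from $z_0'$ with the same indices, and call its exit time $\tau'$. Given the indices and the component of $z_0$ orthogonal to $u$, the times $\tau$ and $\tau'$ are independent and identically distributed. By Jensen's inequality,

$$\Pr[\tau>N]^2\le\Pr[\tau\wedge\tau'>N].\tag{A.2}$$

Put $y_t=z_t-z_t'$ and

$$X_t=\|y_0\|\,e^{\eta\alpha t}\,V(y_t),\qquad\nu=N\wedge\tau\wedge\tau'\wedge\inf\{t:\phi(y_t)<1/2\}.$$

Since $y_0$ is parallel to $u$, we have $X_0=1$. By Lemma A.2, $X_{t\wedge\nu}$ is a supermartingale for the filtration generated by $z_0,z_0',i_0,\dots,i_{t-1}$.

Suppose $\tau\wedge\tau'>N$. Then $\|y_\nu\|<2r$, and either $\nu=N$ or $\phi(y_\nu)<1/2$. Both $\eta\alpha N$ and $\theta/2$ are at least $(C_0+5)\ell$, so in either case

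$$X_\nu\ge\frac{\|y_0\|\,e^{(C_0+5)\ell}}{2r}=\frac{e^{5\ell}\|y_0\|}{2\sigma}.$$

As $u^\top y_0\sim\mathcal N(0,2\sigma^2/d)$, we have $\Pr[\|y_0\|<e^{-3\ell}\sigma]\le\sqrt d\,e^{-3\ell}\le e^{-2\ell}$. Fact 2.3 now gives

$$\Pr[\tau\wedge\tau'>N]\le e^{-2\ell}+\Pr\big[X_\nu\ge e^{2\ell}/2\big]\le3e^{-2\ell}.$$

By (A.2), $\Pr[\tau>N]\le2e^{-\ell}$.

**A fast escape forces negative curvature.** For $t<\tau$, Lemma A.1 with $z=z_t$ and $z'=0$ yields

$$\mathbb E_{i_t}\|z_{t+1}\|^2\le\big(1-2\eta\rho_t+3\eta^2L^2\big)\|z_t\|^2\le e^{-2\eta(\rho_t-\gamma)}\|z_t\|^2.$$

So the process $Y_t=\|z_t\|^2\exp\big(2\eta\sum_{s<t}(\rho_s-\gamma)\big)$, stopped at $\tau\wedge N$, is a supermartingale with $\mathbb E[Y_0]=\sigma^2$. By Fact 2.3 and the first part, with probability at least $1-3e^{-\ell}$ we have both $\tau\le N$ and $Y_\tau\le e^\ell\sigma^2$. On this event, $\|z_\tau\|\ge e^{C_0\ell}\sigma$ implies

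$$\eta\sum_{t<\tau}(\rho_t-\gamma)\le-(C_0-1)\ell.$$

In particular $\tau\ge1$. Since $\eta\alpha\tau\le(C_0+6)\ell$,

$$\frac1\tau\sum_{t<\tau}\rho_t\le\gamma-\frac{C_0-1}{C_0+6}\,\alpha\le(0.01-0.99\cdot0.98)\lambda\le-\frac{15}{16}\lambda.$$

The numbers $\rho_t+\lambda$ are nonnegative and have average at most $\lambda/16$, so at most a quarter of them exceed $\lambda/4$. At all other times, $\rho_t\le-3\lambda/4\le-3\delta/4$. □

### A.3 Proof of Lemma 3.2

Apply Lemma A.1 with $z=rv$ and $z'=0$. Each term $v^\top g_i(rv)/r$ lies in $[-L,L]$, and its mean is within $\eta L^2\le\delta/16$ of $v^\top\mathbf Hv$. By Fact 2.2, the average of $m$ terms is within $\delta/16$ of that mean, except with probability $2e^{-m\delta^2/(512L^2)}\le2e^{-2\ell}$. □

This completes the proof of Theorem 1. The following remark only supports comment (b) of Section 1.1.

*Remark* A.3. Lemma A.3 of [3] concerns a random symmetric matrix $\mathbf B$ with $\|\mathbf B\|\le L$ and mean $-\mathbf A$. It asserts that, if $v$ is a unit vector with $v^\top\mathbf Av\ge0$, then the normalized step $v'\propto(\mathbf I-\eta\mathbf B)v$ lowers $v^\top\mathbf Av$ by at most $O(\lambda_{\max}(\mathbf A)\,\eta^2L^2)$ in expectation. Take

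$$\mathbf A=\begin{pmatrix}\mu&0\\0&-1\end{pmatrix},\qquad\mathbf B=-\mathbf A\pm\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix},$$

with a uniform sign, $\mu\in[0,1]$ and $L=2$. The loss is exactly $\frac{(1+\mu)\eta^2}{(1+\eta\mu)^2+\eta^2}$, which is not $O(\mu\eta^2)$ as $\mu\to0$.
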